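# A Short Proof of No Free Lunch in a Finite Measure of Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Hibbard's theorem that all agents have equal intelligence when measured against uniformly weighted finite state machines that never repeat a state. The agent and the machine are each run against a fixed string, and one sum combines the two runs. The proof also shows that the whole sequence of observations and rewards is uniformly distributed.

**Keywords:** no free lunch theorem, intelligence measure, finite state machine

## 1. Introduction

Legg and Hutter measure the intelligence of an agent by its expected reward, summed over a weighted set of environments (Legg and Hutter, 2006). Hibbard gave a version of their measure for finite state machines (FSMs) and proved that, when states cannot repeat, it assigns every agent the same score (Hibbard, 2009, Proposition 4). His result is a counterpart of the No Free Lunch Theorem (NFLT) for optimization (Wolpert and Macready, 1997). This paper proves it in full without tracking the states to which an adaptive agent drives the machine.

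The next section defines the measure. The third section states and proves the theorem, using no outside result, and then compares the proof with earlier arguments.

## 2. A Finite Measure of Intelligence

The model is Hibbard's. Fix nonempty finite sets $A$ of actions, $O$ of observations and $R \subset [0,1]$ of rational rewards, and call $Y = O \times R$ the set of outputs. At time $i$ the agent takes an action $a_i$ and then receives an output $y_i = (o_i, r_i)$. An agent $\pi$ assigns to every history a probability distribution for its next action:

$$\pi(a_i \mid a_1 y_1 \ldots a_{i-1} y_{i-1}).$$

It need not be deterministic or computable.

An environment is a deterministic FSM with states $\{1, \ldots, n\}$ and start state $s_1 = 1$. Write it as a pair $f = (g,h)$, consisting of a successor table $g$ and an output table $h$:

$$s_{i+1} = g(s_i, a_i), \qquad y_i = h(s_i, a_i).$$

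For each $n$, fix a time limit $M(n)$ and weights $w_{n,1}, \ldots, w_{n,M(n)} \geq 0$ with sum 1. The value of $\pi$ in $f$ is:

$$V_f^\pi = \mathbf{E}\Big(\sum_{i=1}^{M(n)} w_{n,i}\, r_i\Big).$$

Let $F(n)$ be the set of admitted FSMs with $n$ states, for $L \leq n \leq H$, and fix weights $W_L, \ldots, W_H$ with sum 1. The intelligence of $\pi$ is:

$$V^\pi = \sum_{n=L}^{H} \frac{W_n}{|F(n)|} \sum_{f \in F(n)} V_f^\pi .$$

As this formula requires, each $F(n)$ is taken to be nonempty.

## 3. The No Free Lunch Result

Hibbard's theorem concerns the following machines, which have final states where the successor is undefined.

**Definition.** An FSM with $n$ states satisfies the *No Repeating State Condition* (NRSC) if no run visits a state twice and every run from the start state to a final state lasts at least $M(n)$ time steps.

The NRSC is a condition on $g$ alone, so the entries of $h$ may be any elements of $Y$. One may let a final state emit a last output, or give it no entries in $h$. The proof is the same under either convention.

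**Proposition 1 (Hibbard, 2009).** For $L \leq n \leq H$, let $M(n) \leq n$ and let $F(n)$ consist of all FSMs with states $\{1,\ldots,n\}$ that satisfy the NRSC. Then every agent $\pi$ has intelligence:

$$V^\pi = \bar r, \qquad \text{where } \bar r = \frac{1}{|R|}\sum_{r \in R} r .$$

**Proof.** Fix $n$, put $m = M(n)$, and draw $f = (g,h)$ uniformly from $F(n)$. Fix an output string $y \in Y^m$.

Feed the machine a fixed action string $a \in A^m$, and call its output string $f[a]$. Given $g$, the entries of $h$ are independent and uniform on $Y$. The string $f[a]$ lists $m$ of them, at positions that are determined by $g$ and $a$ and are distinct by the NRSC. So $P(f[a] = y) = |Y|^{-m}$.

Feed the agent the fixed string $y$, one output after each action. Its actions then have the probability distribution on $A^m$ given by $\pi_y(a) = \prod_{i=1}^m \pi(a_i \mid a_1 y_1 \ldots a_{i-1} y_{i-1})$.

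When the agent interacts with a given $f$, the history $a_1y_1 \ldots a_my_m$ has probability $\pi_y(a)$ if $f[a] = y$, and 0 otherwise. Averaging over $f$ and summing over $a$:

$$P(\text{the agent receives } y) = \sum_{a \in A^m} \pi_y(a)\, P(f[a] = y) = |Y|^{-m}. \tag{1}$$

Hence each $r_i$ is uniform on $R$ and has mean $\bar r$. Since the $w_{n,i}$ and the $W_n$ each sum to 1, $V^\pi = \bar r$. □

Hibbard's proof, the only earlier proof of this proposition known to me, works with the probability that the interaction reaches a given state and action at a given time. It partitions the machines by the reward stored there, constructs bijections between the parts, and shows that these preserve that probability. One multiple sum then finds the weight of each part, and a second finds the expected reward. Equation (1) replaces all of these steps. The NRSC is applied only to a fixed action string, and the agent enters only through the fact that its probabilities sum to 1.

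The ingredients are known. English (1996) and Häggström (2007) explain the NFLT by the independence of the values of a uniformly random function. Factoring the probability of a history into an agent term and an environment term is standard (Hutter, 2004). The closest use of that idea is the indifference prior of Leike and Hutter (2015, Theorem 6). They build a universal Turing machine whose distribution of outputs over a finite lifetime does not depend on the actions, and conclude that all agents have the same value. The observation made here is that Hibbard's machines have the same property, and that this is immediate once the successor table is fixed.

The usual proofs of the NFLT can also be adapted to Proposition 1, because for fixed $g$ the agent searches the table $h$ without revisiting an entry. Each needs a step that (1) avoids. Induction on time (Wolpert and Macready, 1997) and the principle of deferred decisions (Motwani and Raghavan, 1995) must show that an adaptively selected entry is still uniform given the history that selected it. Counting the tables that yield a given output string (Schumacher, Vose and Whitley, 2001) handles deterministic agents, after which a randomized agent must be represented as a mixture of deterministic ones. The proof above does not condition on a history, and it treats all agents at once.

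The same proof gives more than Proposition 1 states. By (1), any score computed from the first $M(n)$ observations and rewards has the same distribution for all agents. Also, the distribution of $g$ was never used. So the conclusion holds for every weighting of the machines, with total weight 1, that gives equal weight to machines with the same state set and successor table.

## 4. Conclusion

A uniformly chosen FSM satisfying the NRSC answers every fixed action string with a uniform output string. By one sum it does the same for every agent, and Hibbard's theorem follows.

Hibbard concluded that a measure based on these machines needs unequal weights in order to distinguish agents. The proof shows where the inequality must lie. No preference among successor tables is enough, and the weights must depend on the output tables.

## References

English, T. M. Evaluation of Evolutionary and Genetic Optimizers: No Free Lunch. *Evolutionary Programming V*, pages 163-169. 1996.

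Häggström, O. Intelligent Design and the NFL Theorems. *Biology and Philosophy* **22**, pages 217-230. 2007.

Hibbard, B. Bias and No Free Lunch in Formal Measures of Intelligence. *Journal of Artificial General Intelligence* **1**, pages 54-61. 2009.

Hutter, M. *Universal Artificial Intelligence: Sequential Decisions Based on Algorithmic Probability*. Springer, Berlin. 2004.

Legg, S. and M. Hutter. A Formal Measure of Machine Intelligence. *15th Annual Machine Learning Conference of Belgium and The Netherlands (Benelearn 2006)*, pages 73-80.

Leike, J. and M. Hutter. Bad Universal Priors and Notions of Optimality. *Conference on Learning Theory (COLT 2015)*, pages 1244-1259. arXiv:1510.04931.

Motwani, R. and P. Raghavan. *Randomized Algorithms*. Cambridge University Press. 1995.

Schumacher, C., M. D. Vose and L. D. Whitley. The No Free Lunch and Problem Description Length. *Genetic and Evolutionary Computation Conference (GECCO 2001)*, pages 565-570.

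Wolpert, D. and W. Macready. No Free Lunch Theorems for Optimization. *IEEE Transactions on Evolutionary Computation* **1**, pages 67-82. 1997.
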